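\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\FT}{\textsc{FactTest}}

\title{\FT{} Revisited: A Short Proof of Type II Error Control\\
with Explicit Finite-Sample Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \FT{} procedure of Nie et al.\ decides whether to trust a language model's
answer by comparing a certainty score with an order statistic of calibration
scores. Its main theorem bounds the excess Type II error over the Neyman--Pearson
oracle. The original proof estimates the selected rank with a Bernstein inequality
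for the Beta distribution, confines the threshold to an interval, and then compares
risks. We give a self-contained proof that estimates neither the rank nor the
threshold. It consists of one application of Markov's inequality, in which the rank
cancels, and one Neyman--Pearson exchange argument, which uses only the ordering of
the scores. The full theorem follows with explicit constants, and with failure
probability $\delta$ in place of $2\delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large Language Models (LLMs) sometimes state falsehoods with confidence, and a
natural safeguard is to withhold any answer whose certainty score is low. Such a
rule should rarely accept a wrong answer (a Type I error). Subject to this, it
should withhold as few correct answers as possible (Type II errors).

\citet{nie2024} obtain both guarantees for their procedure \FT{}, which sets its
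threshold by the Neyman--Pearson (NP) umbrella algorithm of \citet{tong2018}.
Type I error control is inherited from that algorithm. The main new theorem is the
bound on the excess Type II error (their Theorem~2). Its difficulty is that the
threshold is an order statistic whose rank $\hat k$ is defined implicitly, through
a binomial tail. The analyses we know therefore begin by approximating $\hat k$.
\citet{tong2020} compare it with an explicit rank due to \citet{zhao2016}, and
\citet{nie2024} bound it from both sides by means of the Beta concentration
inequality of \citet{skorski2023}.

We show that no approximation is needed. The definition of $\hat k$ says that one
binomial tail is larger than $\delta$, and the theorem requires a second binomial
tail, cut at the same point, to be at most $\delta$. The product of the two tails
is at most $\delta^2$ \emph{wherever the cut is made}.
\textbf{Our contributions are as follows.}

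\begin{itemize}
\item We replace the Beta inequality and all estimates of $\hat k$ by a single
line, Eq.~\eqref{eq:product}.
\item We dispense with locating the threshold. The comparison with the oracle uses
only the null probability of the accepted set and the fact that accepted answers
outscore withheld ones. In particular, it does not use Type I error control.
\item We obtain the theorem of \citet{nie2024} with no added assumption, with
explicit constants, and at confidence $1-\delta$ rather than $1-2\delta$.
\end{itemize}

For completeness we also prove their two Type I error theorems, by the standard
arguments. Our theorem numbers match theirs. All proofs are in
Appendix~\ref{sec:proof}.

\section{Statistical Factuality Testing}\label{sec:method}

This section recalls the setting and the procedure of \citet{nie2024} and states
the guarantees.

\subsection{Problem Formulation}

Write $x=(q,M(q))$ for a question together with the answer of a model $M$. Let
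$y=1$ if the answer is correct and $y=0$ otherwise. The pair $(x,y)$ has law $P$,
with $p_y=P(y=1)\in(0,1)$, and $P_j$ is the law of $x$ given $y=j$. A classifier
$f$ accepts the answer when $f(x)=1$ and withholds it when $f(x)=0$. Its Type I and
Type II errors are
\[
\gR_0(f)=P_0(f=1),\qquad \gR_1(f)=P_1(f=0).
\]
We fix a level $\alpha\in(0,1)$, a tolerance $\delta\in(0,1)$, and a real-valued
score function $\hat\eta$ that does not depend on the calibration data.

\subsection{Distribution-free Type I Error Control}\label{sec:type1}

\textbf{Calibration Data.}
From an i.i.d.\ labeled sample, keep the $n_0$ points $x_1,\dots,x_{n_0}$ with label
$0$. The probability $\Prob$ is conditional on the labels, so that $n_0$ is fixed
and these points are i.i.d.\ from $P_0$. Unconditional statements follow by
averaging. The scores $T_i=\hat\eta(x_i)$ have distribution function
$F(t)=P_0(\hat\eta\le t)$. Their order statistics are
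$T_{(1)}\le\dots\le T_{(n_0)}$, and $T_{(n_0+1)}=+\infty$.

\medskip\noindent
\textbf{Threshold Selection.}
For $0\le k\le n_0+1$, put
\[
v(k)=\sum_{j=k}^{n_0}\binom{n_0}{j}(1-\alpha)^j\alpha^{n_0-j}
    =\Prob\big(\Bin(n_0,\alpha)\le n_0-k\big).
\]
This sequence decreases from $v(0)=1$ to $v(n_0+1)=0$. Let $\hat k$ be the least $k$
with $v(k)\le\delta$, so that
\begin{equation}\label{eq:khat}
v(\hat k)\le\delta<v(\hat k-1).
\end{equation}
The \FT{} classifier is $\hat f_\alpha(x)=\sI(\hat\eta(x)>T_{(\hat k)})$. Its Type I
error is $\gR_0(\hat f_\alpha)=1-F(T_{(\hat k)})$.

\begin{Theorem}\label{thm:type1}
For every $n_0$ and every score function,
$\Prob\big(\gR_0(\hat f_\alpha)\le\alpha\big)\ge1-\delta$.
\end{Theorem}

\subsection{Type II Error Control}\label{sec:power}

Let $\eta(x)=P(y=1\mid x)$. The score is assumed to approximate $\eta$ up to a
monotone change of scale: for some nondecreasing function $H$,
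\begin{equation}\label{eq:score}
|H(\hat\eta(x))-\eta(x)|\le\epsilon_\eta\qquad\text{for all }x.
\end{equation}
(If this holds only almost surely, delete a null set from the sample space.)

As in \citet{nie2024}, the benchmark at level $a$ is the NP oracle
$f_a^*=\sI(\eta>\tau_a)$, with $\tau_a\in[0,1]$, which minimizes $\gR_1$ subject to
$\gR_0\le a$. Let $c=2\sqrt2$, or any larger constant, and set
\begin{gather*}
\alpha'=\alpha-c\sqrt{\frac{\alpha}{n_0}\log\frac1\delta},\qquad
\epsilon_\tau=\tau_{\alpha'}-\tau_\alpha+\epsilon_\eta,\\
\xi_\alpha=\frac{\tau_\alpha(1-p_y)}{(1-\tau_\alpha)p_y},\qquad
G_\alpha(\epsilon)=P_0(|\eta-\tau_\alpha|\le\epsilon).
\end{gather*}
Here, as in the original statement, the appearance of $\tau_{\alpha'}$ presupposes
$n_0\ge1$ and $\alpha'\ge0$. All that we use about the two oracles is
\begin{equation}\label{eq:oracle}
P_0(\eta>\tau_\alpha)\le\alpha,\qquad
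P_0(\eta>\tau_{\alpha'})\le\alpha',\qquad
\tau_\alpha\le\tau_{\alpha'}.
\end{equation}
\citet{nie2024} work with equality in the first two relations, which implies the
third.

\begin{Theorem}\label{thm:power}
Suppose that $F$ is continuous and $\tau_\alpha+\epsilon_\tau+\epsilon_\eta<1$.
With probability at least $1-\delta$,
\[
\gR_1(\hat f_\alpha)-\gR_1(f_\alpha^*)\le
c\,\xi_\alpha\sqrt{\frac{\alpha}{n_0}\log\frac1\delta}
+\frac{(1-p_y)(\epsilon_\tau+\epsilon_\eta)}
      {p_y(1-\tau_\alpha-\epsilon_\tau-\epsilon_\eta)^2}\,
 G_\alpha(\epsilon_\tau+\epsilon_\eta).
\]
\end{Theorem}

The original theorem asserts this inequality for some $c>0$, up to a constant
factor, and with probability $1-2\delta$. With that smaller probability, the
conclusions of Theorems~\ref{thm:type1} and~\ref{thm:power} hold simultaneously.
Each theorem uses one half of Eq.~\eqref{eq:khat} and nothing else about $\hat k$.

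\section{Extension to Covariate Shifts}\label{sec:shift}

\subsection{Setup}

Now let $x_1,\dots,x_{n_0}$ be i.i.d.\ from a source law $\tilde P_0$, while errors
are still measured under the target law. Assume that the density ratio
$w=dP_0/d\tilde P_0$ exists, is known, and is at most $B$.

\subsection{Error Control under Covariate Shift}

Following \citet{nie2024}, draw $U_1,\dots,U_{n_0}$ uniformly from $[0,B]$,
independently of each other and of the data, and retain the points with indices in
$\II=\{i:U_i\le w(x_i)\}$. Let $\tilde f_\alpha$ be the classifier of
Section~\ref{sec:type1} built from the $\tilde n_0=|\II|$ retained points.

\begin{Theorem}\label{thm:shift}
We have $\Prob\big(\gR_0(\tilde f_\alpha)\le\alpha\big)\ge1-\delta$. Conditionally
on $\II$, Theorem~\ref{thm:power} also holds for $\tilde f_\alpha$, with
$\tilde n_0$ replacing $n_0$ in its definitions, hypotheses and conclusion.
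\end{Theorem}

\section{Related Work}\label{sec:related}

\textbf{Distribution-free Calibration.}
Theorem~\ref{thm:type1} is the guarantee of the umbrella algorithm
\citep{tong2018}. The same fact about order statistics underlies tolerance limits
\citep{wilks1941} and training-conditional conformal prediction \citep{vovk2012}.
\citet{park2022} combined this kind of calibration with rejection sampling to handle
covariate shift. We claim no novelty for the proofs of Theorems~\ref{thm:type1}
and~\ref{thm:shift}.

\medskip\noindent
\textbf{Neyman--Pearson Classification.}
\citet{tong2013} bounded the excess Type II error of plug-in classifiers.
\citet{zhao2016} thresholded at an order statistic whose rank is given by an explicit
formula derived from Chebyshev's inequality. \citet{tong2020} used that rank as an
intermediary to analyze the umbrella rank in linear discriminant analysis, for
$n_0\ge4/(\alpha\delta)$, and \citet{liu2025} analyzed the umbrella algorithm for
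tensor data. The closest work is \citet{nie2024}, to whom the statement of
Theorem~\ref{thm:power} is due. We keep the plan shared by these analyses, which is
to show that the Type I error is nearly $\alpha$ and then to compare with the oracle.
Table~\ref{tab:compare} shows what we remove.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:power}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet{nie2024} & This paper\\
\midrule
Probabilistic tool & Bernstein inequality for Beta laws & Markov's inequality\\
Estimates of the rank $\hat k$ & upper and lower & none\\
Estimates of the threshold $T_{(\hat k)}$ & upper and lower & none\\
Bounds needed on $\gR_0(\hat f_\alpha)$ & upper and lower & lower\\
Reduction to $H=\mathrm{id}$ & used & not used\\
\bottomrule
\end{tabular}
\end{table}

\noindent
\textbf{Classical Tools.}
Bounding the chance that one binomial variable overtakes another by an exponential
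moment is the method of \citet{chernoff1952}. Such comparisons are familiar from
community detection, for example \citep{abbe2016}. Our second step adapts the
exchange argument that proves the lemma of \citet{neyman1933}. That argument also
underlies the risk decompositions of \citet{tong2013} and \citet{nie2024}. Our
contribution is to arrange these tools so that the rank and the threshold drop out.

\section{Conclusion: Summary and Limitations}

\textbf{Summary.}
The Type II error guarantee of \FT{} follows from the minimality of $\hat k$,
Markov's inequality and Bayes' rule. Nothing in the proof is specific to language
models, so it applies to the NP umbrella algorithm in general.

\medskip\noindent
\textbf{Limitations.}
Like the original, Theorem~\ref{thm:power} requires a score with a continuous null
distribution and the uniform approximation in Eq.~\eqref{eq:score}. Our statements
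and comparisons refer to the November 2024 version of \citet{nie2024}. We have not
checked them against the later proceedings version.

\appendix
\section{Derivations and Proofs}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:type1}]
If $\hat k=n_0+1$, then $\gR_0(\hat f_\alpha)=0$. Otherwise, represent the scores as
$T_i=F^{-1}(V_i)$, where the $V_i$ are i.i.d.\ uniform on $(0,1)$ and
$F^{-1}(a)=\inf\{t:F(t)\ge a\}$. Then $F(T_{(\hat k)})\ge V_{(\hat k)}$. So
$\gR_0(\hat f_\alpha)>\alpha$ forces at least $\hat k$ of the $V_i$ to lie below
$1-\alpha$, which has probability $v(\hat k)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $A=\{\hat\eta>T_{(\hat k)}\}$ and $A^*=\{\eta>\tau_\alpha\}$ be the sets accepted
by $\hat f_\alpha$ and $f_\alpha^*$.

\medskip\noindent
\textbf{1) With probability at least $1-\delta$, we have $P_0(A)>\alpha'$.}
Let $N$ count the indices $i$ with $1-F(T_i)\le\alpha'$. Since $F$ is continuous,
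$N\sim\Bin(n_0,\alpha')$. Put $m=n_0+1-\hat k$. If
$P_0(A)=1-F(T_{(\hat k)})\le\alpha'$, then the $m$ largest scores are all counted. It
therefore suffices to show that $\Prob(N\ge m)\le\delta$.

Take $Z\sim\Bin(n_0,\alpha)$ independent of $N$. By Eq.~\eqref{eq:khat},
$\Prob(Z\le m)=v(\hat k-1)>\delta$. Write $\alpha'=\alpha(1-2h)$. Then
$0<h\le\frac12$, $\alpha'\le\alpha(1-h)^2$, and
$n_0\alpha h^2=\frac{c^2}{4}\log\frac1\delta\ge2\log\frac1\delta$. Independence,
Markov's inequality and $1+t\le e^t$ give
\begin{equation}\label{eq:product}
\begin{aligned}
\delta\,\Prob(N\ge m)&\le\Prob(Z\le m\le N)\le\E\big[(1-h)^{Z-N}\big]\\
&=(1-\alpha h)^{n_0}\Big(1+\frac{\alpha'h}{1-h}\Big)^{n_0}
\le e^{-n_0\alpha h^2}\le\delta^2.
\end{aligned}
\end{equation}

\medskip\noindent
\textbf{2) The bound holds whenever $P_0(A)>\alpha'$.}
Let $u=\inf_A\eta$. By Eq.~\eqref{eq:oracle}, $A$ is not contained in
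$\{\eta>\tau_{\alpha'}\}$, so $u\le\tau_{\alpha'}$. A point outside $A$ has a lower
score than every point of $A$, so Eq.~\eqref{eq:score} gives
$\eta\le u+2\epsilon_\eta$ outside $A$. Put $s=\min(u,\tau_\alpha)$ and
$r=\epsilon_\tau+\epsilon_\eta=\tau_{\alpha'}-\tau_\alpha+2\epsilon_\eta$. Since
$u-s\le\tau_{\alpha'}-\tau_\alpha$, we have
\[
\eta\ge s\ \text{ on }A,\qquad \eta\le s+r\ \text{ outside }A.
\]
By Bayes' rule, $dP_1=\ell(\eta)\,dP_0$ on $\{\eta<1\}$, where
$\ell(t)=\frac{(1-p_y)t}{p_y(1-t)}$ is increasing and convex on $[0,1)$. Both
$A^*\setminus A$ and $A\setminus A^*$ lie in $\{\eta\le\tau_\alpha+r\}$, and
$\tau_\alpha+r<1$. Hence
\begin{align*}
\gR_1(\hat f_\alpha)-\gR_1(f_\alpha^*)
&=P_1(A^*\setminus A)-P_1(A\setminus A^*)\\
&\le\ell(s+r)\,P_0(A^*\setminus A)-\ell(s)\,P_0(A\setminus A^*)\\
&=\ell(s)\big[P_0(A^*)-P_0(A)\big]
  +\big[\ell(s+r)-\ell(s)\big]P_0(A^*\setminus A)\\
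&\le\ell(\tau_\alpha)\,(\alpha-\alpha')+r\,\ell'(\tau_\alpha+r)\,G_\alpha(r).
\end{align*}
The last line uses $0\le s\le\tau_\alpha$, the bounds $P_0(A^*)\le\alpha$ and
$P_0(A)>\alpha'$, and the inclusion
$A^*\setminus A\subseteq\{\tau_\alpha<\eta\le\tau_\alpha+r\}$. Since
$\ell(\tau_\alpha)=\xi_\alpha$ and $\ell'(t)=\frac{1-p_y}{p_y(1-t)^2}$, this is the
stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
For every measurable set $S$,
\[
\Prob(x_i\in S,\ i\in\II)=\int_S\frac{w}{B}\,d\tilde P_0=\frac{P_0(S)}{B}.
\]
Thus $x_i$ has law $P_0$ given $i\in\II$. The pairs $(x_i,U_i)$ are independent, so
given $\II$ the retained points are i.i.d.\ from $P_0$. Theorems~\ref{thm:type1}
and~\ref{thm:power} therefore apply conditionally on $\II$, and averaging the first
over $\II$ gives the Type I error bound.
\end{proof}

\end{document}
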